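\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}\def\e{\varepsilon}\def\R{\mathbb R}\def\md{\mathrm d}
\def\div{\operatorname{div}}\def\curl{\operatorname{curl}}
\def\th{\boldsymbol\theta}\def\vt{\boldsymbol\vartheta}
\def\Gu{\mathbf u}\def\GU{\mathbf U}\def\Gv{\mathbf v}\def\Gw{\mathbf w}
\def\Gz{\mathbf z}\def\GZ{\mathbf Z}\def\Ge{\mathbf e}\def\Gf{\mathbf f}
\def\Gk{\mathbf k}\def\Gr{\mathbf r}\def\Gn{\mathbf n}\def\GX{\mathbf X}
\def\Oc{\mathcal O}\def\Bc{\mathcal B}\def\Fc{\mathcal F}\def\Dc{\mathcal D}
\def\Rey{\mathrm{Re}}\def\m{\mathbf m}\def\Opt{\mathrm{Opt}}\def\Id{\mathrm{Id}}
\def\Ls{\mathsf L}\def\Js{\mathsf J}\def\Es{\mathsf E}

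\begin{document}

\title{Selection of optimal controls by vanishing obstacles for a Navier--Stokes--Cahn--Hilliard system in a 3D perforated domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which solutions of a homogenized optimal control problem are limits of microscopic optimal controls. The state system is a Navier--Stokes--Cahn--Hilliard system with Reynolds number $\Rey_\e\to0$ in a three-dimensional $C^{2,1}$ domain, perforated with period $\e$ by Lipschitz free-slip obstacles of size $\e^\alpha$, $\alpha>3$. Chakrabortty, Dutta and Mahato proved that the limit problem contains no trace of the obstacles. We show that the limit of the optimal controls can still depend on them. For regular, well-prepared initial data, we expand the optimal value to first order in $\e^{\alpha-3}$ and $\Rey_\e$. We deduce that cluster points of optimal controls minimize an explicit combination of drag and inertia among the homogenized optimal controls. Uniqueness of microscopic states is not needed. We then construct data, including the time horizon and the viscosity, for which this rule excludes optimal controls. In an example in a ball, the homogenized optimal controls have axes in all directions, but for every $\alpha>3$ and every $\Rey_\e\to0$ only directions of least drag of the obstacle occur in the limit. In every $C^{2,1}$ domain, the set of homogenized optimal controls can be made to approximate, after rescaling, any compact set of solenoidal forces. This yields data for which some optimal controls are not limits for any obstacle, and for which, if $\Rey_\e=o(\e^{\alpha-3})$, the limit control determines the normalized resistance matrix of the obstacle to a prescribed accuracy.
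\end{abstract}

\section{Introduction}

If a homogenized optimal control problem (OCP) has several solutions, $\Gamma$-convergence does not say which of them the microscopic optimal controls approach. We examine this for the Navier--Stokes--Cahn--Hilliard (NSCH) problem of Chakrabortty, Dutta and Mahato \cite{CDM}, whose obstacles are too small to appear in the limit. They prove that cluster points of optimal pairs are optimal, and point out that their method does not give the converse \cite[Remark~4.11]{CDM}. Our question is whether obstacles that have disappeared from the problem can still decide which solution is reached.

\smallskip
\textbf{The state system.}
The fluid occupies the set $\O_p^\e$ obtained from a bounded domain $\O\subset\R^3$ by removing an $\e$-periodic array of copies of $\e^\alpha\Oc$, where $\alpha>3$ and $\Oc$ is a Lipschitz obstacle. On the time interval $S=(0,T)$,
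\begin{equation}\label{NSCH}
\left\{\begin{aligned}
&\partial_t\Gu^\e+\Rey_\e(\Gu^\e\cdot\nabla)\Gu^\e-\div(2\nu D\Gu^\e)+\nabla p^\e+\lambda\phi^\e\nabla\mu^\e=\th^\e,\qquad\div\Gu^\e=0,\\
&\partial_t\phi^\e+\Gu^\e\cdot\nabla\phi^\e-\Delta\mu^\e+G(\phi^\e)=0,\qquad\mu^\e=-\Delta\phi^\e+F'(\phi^\e).
\end{aligned}\right.
\end{equation}
The velocity vanishes on $\partial\O$ and slips freely along the obstacles, $\phi^\e$ and $\mu^\e$ have zero normal derivative, and $\Rey_\e\to0$. The limit is the Stokes--Cahn--Hilliard (SCH) system, that is, \eqref{NSCH} on $\O$ without the term containing $\Rey_\e$.

\smallskip
\textbf{The control problem.}
One minimizes
\begin{equation}\label{cost}
J^\e=\tfrac12\|\Gu^\e-\Gu_d\|^2_{L^2(S\times\O_p^\e)}+\tfrac12\|\phi^\e-\phi_d\|^2_{L^2(S;H^1(\O_p^\e))}+\tfrac\beta2\|\th^\e\|^2_{L^2(S\times\O_p^\e)}
\end{equation}
over all forces $\th^\e$ and all corresponding weak solutions. Let $\m_\e$ be the minimum. Let $\m$ and $\Opt$ be the minimum and the set of optimal controls of the same problem for the SCH system, and let $\Gu_{\th}$ be the SCH velocity driven by $\th$.

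\smallskip
\textbf{Main results.}
Assume that $\partial\O\in C^{2,1}$ and that the initial data are regular and well prepared, as in \eqref{data}. Let $\rho_\e=\e^{\alpha-3}$, let $M$ be the free-slip resistance matrix of $\Oc$, and let $c_\e$ be the explicit contribution \eqref{ceps} of the targets inside the obstacles. Theorem~\ref{ThSel} states that
\[
\m_\e+c_\e=\m+\beta\min_{\th\in\Opt}\int_{S\times\O}\th\cdot\big(\nu\rho_\e M\Gu_{\th}+\Rey_\e(\Gu_{\th}\cdot\nabla)\Gu_{\th}\big)+o(\rho_\e+\Rey_\e),
\]
and that cluster points of optimal controls attain this minimum up to the same error. Among controls related by a symmetry of the data, they minimize the drag term alone, even when $\rho_\e$ is smaller than every power of $\Rey_\e$.

Such a rule has consequences only if $\Opt$ contains controls that it can tell apart. We construct such problems by choosing $T$, $\nu$, $\beta$, $\phi_0$ and $\phi_d$. In a ball, a small droplet is to be moved away from the center, and all directions are equally good for the homogenized problem. The limit controls, however, have their axis exactly along a direction of least drag of $\Oc$ (Theorem~\ref{ThBall}). In a general domain, $\Opt$ can approximate any compact set of solenoidal forces after rescaling (Theorem~\ref{ThUniv}). For suitable data the limit control then measures, to a prescribed accuracy, the direction of the pair formed by $\rho_\e M$ and a fixed multiple of $\Rey_\e$ (Theorem~\ref{ThRead}). In particular, the converse discussed in \cite{CDM} is false.

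There are three difficulties. The disturbance caused by the obstacles has viscous energy of order $\rho_\e$, so a direct energy estimate gives an error $\rho_\e^{1/2}$, whereas we need $o(\rho_\e)$. We expand the Stokes solution operator and compare the states in dual norms. Next, we have no microscopic optimality system and no nondegeneracy of the minimizers. We avoid both by absorbing drag and inertia into the control. Finally, the examples require information on all global minimizers of a nonconvex problem. We obtain it by using small droplets as tracers, which turns the tracking term into a sum of prescribed functions of their displacements.

\smallskip
The friction term produced by obstacles of critical size, and its absence for smaller ones, were established for Stokes flow by Allaire \cite{Al1}, who treated slip conditions in \cite{Al2}. Quantitative results for dilute perforations are given in \cite{JLP}. For the NSCH system without control, small holes are studied in \cite{LPW} and critical holes in \cite{PW}. The closest work is \cite{CDM}, from which we take the setting and the facts listed in Section~\ref{SSweak}.

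That the next term of an expansion selects among minimizers is a classical principle \cite{Da,AB}. For one no-slip hole and a fixed force, the first variation of a cost is the topological derivative \cite{GS,Am}, and our drag term has the same structure. Non-uniqueness for tracking-type OCPs is shown in \cite{Pi,CH}. We know of no earlier result in which subcritical obstacles are shown to change the limit of optimal controls, and of no counterpart of Theorem~\ref{ThUniv} for fluids. Among our tools, the use of dual norms for the NSCH system follows \cite{GMT}, the comparison through solution operators is borrowed from finite element analysis \cite[Ch.~2]{Th}, and the choice of a good annulus is De Giorgi's averaging argument as used in \cite{AnB}.

\smallskip
Sections~\ref{Snot} and~\ref{Sset} fix the notation and the setting, and Section~\ref{Smain} states the results. Section~\ref{Spre} treats the regularity of the SCH system and the stationary Stokes problem. Section~\ref{Scomp} compares the two state systems, and Section~\ref{Sctrl} proves the theorems.

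\section{Notation and function spaces}\label{Snot}

We write $\O_T=S\times\O$ and $D\Gv=\frac12(\nabla\Gv+\nabla\Gv^\top)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\O)$, except that for a control $\|\cdot\|$ is the space--time $L^2$ norm. On $\O_p^\e$ we use $(\cdot,\cdot)_\e$ and $\|\cdot\|_\e$ for $L^2$, and $\|\cdot\|_{1,\e}$ for $H^1$. A bar denotes extension by zero to $\O$. The closures of $C^\infty_{c,\div}(\O)^3$ in $L^2$ and in $H^1$ are $H^\sigma$ and $V$. The space $V_\e$ consists of the solenoidal fields in $H^1(\O_p^\e)^3$ that vanish on $\partial\O$ and are tangent to the obstacles. We set
\[
\Bc(\Gv,\Gw)=2\nu(D\Gv,D\Gw),\qquad\Bc_\e(\Gv,\Gw)=2\nu(D\Gv,D\Gw)_\e .
\]
We abbreviate $L^p(S;X)$ to $L^pX$. The space $\mathrm{Sym}_3$ of symmetric matrices carries the Frobenius norm. Constants $C$ do not depend on $\e$.

\section{Problem setting}\label{Sset}

\subsection{Domain description}
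Let $\O$ be a bounded domain of class $C^{2,1}$. An \emph{obstacle} is a bounded Lipschitz domain $\Oc\ni0$ whose exterior $E=\R^3\setminus\overline\Oc$ is connected. Fix $R_0$ with $\overline\Oc\subset B_{R_0}$, a point $y_0\in(0,1)^3$ and $\alpha>3$, and put
\[
a_\e=\e^\alpha,\qquad\rho_\e=a_\e/\e^3,\qquad\delta_\e=a_\e/\e=\e^2\rho_\e .
\]
The index $\kappa$ runs over the points of $\mathbb Z^3$ with $\e(\kappa+[0,1]^3)\subset\O$. We set $x_\kappa=\e(\kappa+y_0)$, $\O_s^\e=\bigcup_\kappa(x_\kappa+a_\e\Oc)$ and $\O_p^\e=\O\setminus\overline{\O_s^\e}$. The set $\mathcal N_\e=\bigcup_\kappa B_{2R_0a_\e}(x_\kappa)$ contains $\O_s^\e$ and has measure $O(\delta_\e^3)$. By the H\"older and Sobolev inequalities,
\begin{equation}\label{hole}
\|g\|_{L^2(\mathcal N_\e)}\le C\delta_\e\|g\|_{H^1(\O)} .
\end{equation}

For $\xi\in\R^3$, let $\mathcal W_\xi$ be the set of solenoidal fields $\Gw$ on $E$, tangent to $\partial\Oc$, such that $\Gw-\xi$ belongs to $H^1(E)^3$ and has bounded support. The \emph{resistance matrix} $M\in\mathrm{Sym}_3$ is defined by
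\begin{equation}\label{defM}
M\xi\cdot\xi=\inf_{\Gw\in\mathcal W_\xi}2\int_E|D\Gw|^2 .
\end{equation}
By Lemma~\ref{LemM}, it is well defined and positive definite.

\subsection{Model assumptions}
Throughout, $T,\nu,\lambda,\beta>0$ and $F(s)=\frac14(s^2-1)^2$. The function $G\in C^1(\R)$ vanishes at $0$, and $G'$ lies between two positive constants. We assume $0<\Rey_\e\le1$, $\Rey_\e\to0$, $\Gu_d\in L^2(\O_T)^3$ and $\phi_d\in L^2H^1(\O)$. The microscopic initial data are $\phi_0|_{\O_p^\e}$ and a field $\Gu_0^\e$ in the $L^2$ closure of $V_\e$. Our only addition to the hypotheses of \cite[Theorem~4.10]{CDM} is
\begin{equation}\label{data}
\Gu_0\in V,\qquad\phi_0\in H^2(\O),\quad\partial_{\Gn}\phi_0=0\text{ on }\partial\O,\qquad\|\overline{\Gu_0^\e}-\Gu_0\|=o(\rho_\e).
\end{equation}
The last condition holds for a fluid at rest. It also holds for $\Gu_0\in C^\infty_{c,\div}(\O)^3$ and its solenoidal restriction, by \cite[Remark~5.6]{CDM}.

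\subsection{Weak formulation}\label{SSweak}
We use the weak solutions of \cite[Definition~3.1]{CDM}. Thus, on $\O_p^\e$, $\Gu^\e\in L^\infty L^2\cap L^2V_\e$, $\partial_t\Gu^\e\in L^{4/3}V_\e'$, $\phi^\e\in L^\infty H^1$, $\partial_t\phi^\e\in L^2(H^1)'$ and $\mu^\e\in L^2H^1$, and the initial data are attained. For a.e.\ $t$, all $\Gz\in V_\e$ and all $\varphi\in H^1(\O_p^\e)$,
\begin{gather}
\langle\partial_t\Gu^\e,\Gz\rangle+\Bc_\e(\Gu^\e,\Gz)=\Rey_\e(\Gu^\e\otimes\Gu^\e,\nabla\Gz)_\e+(\th^\e-\lambda\phi^\e\nabla\mu^\e,\Gz)_\e,\label{w1}\\
\langle\partial_t\phi^\e,\varphi\rangle+(\nabla\mu^\e,\nabla\varphi)_\e+(\Gu^\e\cdot\nabla\phi^\e+G(\phi^\e),\varphi)_\e=0,\label{w2}\\
(\mu^\e,\varphi)_\e=(\nabla\phi^\e,\nabla\varphi)_\e+(F'(\phi^\e),\varphi)_\e .\label{w3}
\end{gather}
With $\mathcal E^\e=\int_{\O_p^\e}\big(\frac12|\nabla\phi^\e|^2+F(\phi^\e)\big)$, one also requires, for a.e.\ $t$,
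\begin{equation}\label{w4}
\Big[\tfrac12\|\Gu^\e\|_\e^2+\lambda\mathcal E^\e\Big]_0^t+\int_0^t\Big(\Bc_\e(\Gu^\e,\Gu^\e)+\lambda\|\nabla\mu^\e\|_\e^2+\lambda(G(\phi^\e),\mu^\e)_\e\Big)\le\int_0^t(\th^\e,\Gu^\e)_\e .
\end{equation}
The following results of \cite{CDM} are used without proof.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} (Lemmas 5.1, 5.3, 5.4.) Every $\varphi\in H^1(\O_p^\e)$ has an extension $\widetilde\varphi$ with $\|\widetilde\varphi\|_{H^1(\O)}\le C\|\varphi\|_{1,\e}$. For $\Gz\in V_\e$ one can take $\widetilde\Gz\in V$. Every $\Gv\in H^1(\O_p^\e)^3$ vanishing on $\partial\O$ has an extension in $H_0^1(\O)^3$ of norm at most $C\|D\Gv\|_\e$. In particular, the Sobolev and Korn constants of $\O_p^\e$ are bounded.
\item\label{K2} (Remark 3.2, Lemma 4.3.) Weak solutions exist for every $L^2$ control. For bounded controls, $\Gu^\e$, $\phi^\e$ and $\mu^\e$ are bounded in $L^\infty L^2\cap L^2H^1$, $L^\infty H^1$ and $L^2H^1$, uniformly in $\e$.
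\item\label{K3} (Theorems 4.5, 4.7 and their proofs.) For $\th\in L^2(\O_T)^3$, the SCH system has a unique weak solution $(\Gu_{\th},\phi_{\th},\mu_{\th})$. Its norms in the spaces of \ref{K2}, and the norm of $\phi_{\th}$ in $L^2H^3$, are bounded in terms of $\|\th\|+\|\Gu_0\|+\|\phi_0\|_{H^1}$.
\item\label{K4} (Lemma 4.1, Theorems 4.2, 4.10.) The minimum $\m_\e$ is attained. The zero extensions of the optimal controls are bounded. Along every sequence $\e\to0$ they have a subsequence converging strongly in $L^2(\O_T)^3$ to an element of $\Opt$.
\end{enumerate}

\section{The control problems and main results}\label{Smain}

\subsection{Expansion of the optimal value and selection}
Let $J(\th)$ be the cost \eqref{cost} on $\O$, evaluated at $(\th,\Gu_{\th},\phi_{\th})$, so that $\m=\min J$ and $\Opt=\operatorname{argmin}J$. We call $\th$ a \emph{limit control} if zero extensions of microscopic optimal controls converge to it in $L^2(\O_T)^3$ along some sequence $\e\to0$. Set
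\[
N(\th)=\frac12\int_{\O_T}(\th\otimes\Gu_{\th}+\Gu_{\th}\otimes\th),\qquad I(\th)=\int_{\O_T}\th\cdot(\Gu_{\th}\cdot\nabla)\Gu_{\th},\qquad\Fc_\e=\nu\rho_\e\,M:N+\Rey_\e\,I,
\]
and
\begin{equation}\label{ceps}
c_\e=\tfrac12\|\Gu_d\|^2_{L^2(S\times\O_s^\e)}+\tfrac12\|\phi_d\|^2_{L^2H^1(\O_s^\e)} .
\end{equation}
If $\Gu_d,\nabla\phi_d\in L^2L^3$, then $c_\e=O(\delta_\e)=o(\rho_\e)$.

\begin{theorem}[Selection]\label{ThSel}
Under the assumptions of Section~\ref{Sset}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\m_\e+c_\e=\m+\beta\min_{\Opt}\Fc_\e+o(\rho_\e+\Rey_\e)$ as $\e\to0$.
\item If $\th$ is a limit control, then $\Fc_\e(\th)=\min_{\Opt}\Fc_\e+o(\rho_\e+\Rey_\e)$ along the corresponding sequence. Thus $\th$ minimizes $\nu M:N+rI$ on $\Opt$ if $\Rey_\e/\rho_\e\to r<\infty$, and it minimizes $I$ on $\Opt$ if $\Rey_\e/\rho_\e\to\infty$.
\item Let $\O$, $\Gu_0$, $\phi_0$, $\Gu_d$ and $\phi_d$ be invariant under $Q\in O(3)$. Then, whatever the ratio $\Rey_\e/\rho_\e$, every limit control satisfies
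\[
M:N(\th)\le M:QN(\th)Q^\top .
\]
\end{enumerate}
\end{theorem}

\subsection{The direction of least drag}
In the remaining results, $\lambda$ and $G$ are given. By \emph{data at rest} we mean a choice of $T,\nu,\beta>0$, $\phi_0\in C_c^\infty(\O)$ and $\phi_d\in L^\infty H^2(\O)$, together with $\Gu_0=\Gu_d=0$ and $\Gu_0^\e=0$. These data never depend on $\e$, $\Oc$, $y_0$, $\alpha$ or $\Rey_\e$.

\begin{theorem}\label{ThBall}
Let $\O$ be a ball centered at $0$. There are radial data at rest with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\th\in\Opt$, the largest eigenvalue of $N(\th)$ is simple. Call its eigenspace the axis of $\th$. Every line through $0$ is the axis of some $\th\in\Opt$.
\item For every obstacle, every $y_0$, every $\alpha>3$ and every $\Rey_\e\to0$, the axis of each limit control lies in the eigenspace of the smallest eigenvalue of $M$.
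\end{enumerate}
\end{theorem}

Hence, whenever $M$ is not a multiple of $\Id$, the optimal controls with almost every axis are excluded. Lemma~\ref{LemM} gives such obstacles.

\subsection{General domains}
Let $\O_1=(0,1)\times\O$, $\mathbb H=L^2(0,1;H^\sigma)$ and $\mathbb W=L^\infty(0,1;V)\cap L^2(0,1;H^2(\O)^3)$. For $\vt\in L^2(\O_1)^3$, let $\Gv_{\vt}\in\mathbb W$ solve
\[
\partial_s\Gv-\Delta\Gv+\nabla p=\vt,\qquad\Gv(0)=0 .
\]
Given a length $\ell>0$, we rescale a control and its velocity by
\[
\th^\sharp(s,x)=\frac{T^2}{\ell}\,\th(Ts,x),\qquad\Gu^\sharp_{\th}(s,x)=\frac T\ell\,\Gu_{\th}(Ts,x).
\]

\begin{theorem}[Sets of optimal controls]\label{ThUniv}
Let $\mathcal C\subset\mathbb H$ be nonempty and compact, and let $\eta>0$. There are data at rest and $\ell>0$, with $\nu T=1$, such that the Hausdorff distance in $L^2(\O_1)^3$ between $\mathcal C$ and $\{\th^\sharp:\th\in\Opt\}$ is at most $\eta$. Moreover, $\|\Gu_{\th}^\sharp-\Gv_{\th^\sharp}\|_{\mathbb W}\le\eta$ for all $\th\in\Opt$.
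\end{theorem}

\begin{theorem}[The limit control measures the obstacles]\label{ThRead}
For every $\eta\in(0,1)$ there are data at rest, a number $\ell>0$ and a continuous map $\Dc:\Opt\to\mathrm{Sym}_3\times\R$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every unit vector of $\mathrm{Sym}_3\times\R$ is within $\eta$ of $\Dc(\Opt)$.
\item For every obstacle, every $y_0$, every $\alpha>3$ and every $\Rey_\e\to0$, each limit control $\th$ satisfies, along the corresponding sequence,
\[
\limsup_{\e\to0}\Big|\Dc(\th)-\frac{(\rho_\e M,\ell\,\Rey_\e)}{|(\rho_\e M,\ell\,\Rey_\e)|}\Big|\le\eta .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
In every bounded $C^{2,1}$ domain there are data at rest for which:
\begin{enumerate}[label=\textup{(\alph*)}]
\item some $\th\in\Opt$ is not a limit control for any choice of $\Oc$, $y_0$, $\alpha>3$ and $\Rey_\e\to0$;
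\item if $\Rey_\e=o(\rho_\e)$, two orientations of a certain convex obstacle have no limit control in common;
\item if $\Rey_\e=\e^\gamma$ with $\gamma>0$, no limit control for an exponent $\alpha\in(3,3+\gamma)$ is a limit control for an exponent $\alpha>3+\gamma$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{ThSel}\textup{(ii)} and \textup{(iii)} are necessary conditions and do not resolve ties, such as the one between directions for spherical obstacles in Theorem~\ref{ThBall}. In our examples $T$ is small and $\nu=1/T$, so that the order parameter is transported much faster than it diffuses. We do not claim such examples for prescribed $T$ and $\nu$.
\end{remark}

\section{Preliminary results and a priori estimates}\label{Spre}

\subsection{Regularity for the homogenized system}

\begin{lemma}\label{LemReg}
If $\|\th\|+\|\Gu_0\|_{H^1}+\|\phi_0\|_{H^2}\le R$, the SCH solution $(\Gu,\phi,\mu)$ satisfies $\partial_{\Gn}\phi=\partial_{\Gn}\mu=0$ and
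\[
\|\Gu\|_{L^\infty H^1\cap L^2H^2}+\|\phi\|_{L^\infty H^2\cap L^2H^3}+\|\mu\|_{L^2H^2}+\big\|\big(\partial_t\Gu,\partial_t\phi,(\Gu\cdot\nabla)\Gu\big)\big\|_{L^2(\O_T)}\le C_R .
\]
For every control,
\begin{equation}\label{L2}
\|\phi(t)\|\le e^{t/4}\|\phi_0\| .
\end{equation}
If $\th_n\rightharpoonup\th$, then $\Gu_{\th_n}\to\Gu_{\th}$ and $\phi_{\th_n}\to\phi_{\th}$ in $L^2H^1$, and $(\Gu_{\th_n}\cdot\nabla)\Gu_{\th_n}\rightharpoonup(\Gu_{\th}\cdot\nabla)\Gu_{\th}$ in $L^2(\O_T)^3$. Consequently $J$ is weakly lower semicontinuous, $\Opt$ is nonempty and compact, and $N$ and $I$ are continuous.
\end{lemma}

\begin{proof}
We start from \ref{K3}, which bounds $\phi\nabla\mu$ in $L^2L^{3/2}$. The Stokes operator $A$ satisfies $D(A^{1/4})=[H^\sigma,V]_{1/2}\subset L^3$. Hence the force is bounded in $L^2D(A^{1/4})'$, and $\Gu$ is bounded in $L^\infty L^3$. It follows that $\Gu\cdot\nabla\phi$ is bounded in $L^2(\O_T)$. Further, $\partial_{\Gn}F'(\phi)=0$, and $\|\phi\|_{H^2}^2\le C\|\phi\|_{H^1}\|\phi\|_{H^3}$ gives
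\[
\|\Delta F'(\phi)\|\le C(1+\|\phi\|_{L^6}^2)\|\Delta\phi\|_{L^6}+C\|\phi\|_{L^6}\|\nabla\phi\|_{L^6}^2\le C\|\phi\|_{H^3}.
\]
Thus $\partial_t\phi+\Delta_N^2\phi$ is bounded in $L^2(\O_T)$, where $\Delta_N$ is the Neumann Laplacian. Maximal $L^2$ regularity bounds $\partial_t\phi$ in $L^2(\O_T)$ and $\phi$ in $L^\infty H^2$. Elliptic regularity in the phase equation then bounds $\mu$ in $L^2H^2$. Now $\phi\nabla\mu$ is bounded in $L^2(\O_T)$, and maximal regularity for $A$ gives the bounds on $\Gu$.

Testing the phase equation with $\phi$, and using $F''\ge-1$ and $G(\phi)\phi\ge0$, we get
\[
\tfrac12\tfrac{\md}{\md t}\|\phi\|^2\le\|\nabla\phi\|^2-\|\Delta\phi\|^2\le\tfrac14\|\phi\|^2 ,
\]
which is \eqref{L2}. The convergences follow from the bounds, the Aubin--Lions lemma and uniqueness. Along a weakly convergent minimizing sequence the tracking terms converge, so the limit is optimal and the norms of the controls converge. This gives the compactness of $\Opt$.
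\end{proof}

\subsection{The resistance matrix}

\begin{lemma}\label{LemM}
Formula \eqref{defM} defines a positive definite matrix, and rotating $\Oc$ by $Q$ changes $M$ to $QMQ^\top$. For each $\eta>0$ there is a linear map $\xi\mapsto\Gw_\xi\in\mathcal W_\xi$ with
\begin{equation}\label{nearmin}
2\int_E|D\Gw_\xi|^2\le M\xi\cdot\xi+\eta|\xi|^2 .
\end{equation}
For the convex lens $\Oc_h=\{|y_3|<h(1-y_1^2-y_2^2)\}$, one has $M/|M|\to e_3\otimes e_3$ as $h\to0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: General obstacles.}
Let $\Gw_\xi^0=\frac12\curl(\chi\,\xi\times y)$, where $\chi$ is smooth, vanishes near $\overline\Oc$ and equals $1$ outside a ball. Then $\mathcal W_\xi=\Gw_\xi^0+\mathcal W_0$. So \eqref{defM} is twice the squared norm of the projection of $D\Gw^0_\xi$ onto $(D\mathcal W_0)^\perp$, which is a quadratic form in $\xi$. Approximating the three projections for $\xi=e_1,e_2,e_3$ gives \eqref{nearmin}. The rule for rotations is a change of variables.

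Let $\Gw\in\mathcal W_\xi$. By Korn's inequality on $E\cap B_{2R_0}$, the field $\Gw-\xi$ has an extension to $\R^3$ whose symmetric gradient has $L^2$ norm at most $C\|D\Gw\|_{L^2(E)}$. The Korn, Sobolev and trace inequalities then give $\|\xi\cdot\Gn\|_{L^2(\partial\Oc)}\le\|\Gw-\xi\|_{L^2(\partial\Oc)}\le C\|D\Gw\|_{L^2(E)}$. Hence $M>0$.

\textbf{Step 2: The lens.}
Let $g=1-y_1^2-y_2^2$, and let $r$ be the distance to the circle $\{g=0,\,y_3=0\}$. Fix a smooth $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\zeta=\operatorname{sgn}(y_3)\,g\,\chi_0(|y_3|/g)$ where $g>0$, and $\zeta=0$ elsewhere. For $h\le1\le L$, the function
\[
\psi=\chi_0(-L^{-1}\log r)\,(y_3-h\zeta)
\]
is smooth outside $\Oc_h$, and vanishes on $\partial\Oc_h$ and near the circle. Therefore $e_2\times\nabla\psi\in\mathcal W_{e_1}$. Since $|y_3|\le r$, the Hessian of $\chi_0(-L^{-1}\log r)y_3$ is bounded by $C/(Lr)$, and it is supported in $\{e^{-2L}\le r\le e^{-L}\}$. Hence $M_{11}=M_{22}\le C/L+C_Lh^2$, and these entries tend to $0$ with $h$.

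For $\Gw\in\mathcal W_{e_3}$, let $\Gv(y)=\Gw(y+hg_+e_3)-e_3$ on $\{y_3>0\}$. Korn's inequality in the half-space gives $\|\nabla\Gv\|_{L^2}\le C\|D\Gw\|_{L^2}+Ch\|\nabla\Gv\|_{L^2}$. On the unit disc, tangency gives $|\Gv|\ge|n_3|\ge1/3$. By the trace inequality, $M_{33}$ stays bounded away from $0$. As $M>0$, the claim follows.
\end{proof}

\subsection{Expansion of the Stokes solution operator}
For $\Gf\in L^2(\O)^3$, define $\Ls\Gf\in V$ by $\Bc(\Ls\Gf,\Gz)=(\Gf,\Gz)$ for all $\Gz\in V$. Define $\Ls_\e\Gf=\overline\GZ$, where $\GZ\in V_\e$ satisfies $\Bc_\e(\GZ,\Gz)=(\Gf,\Gz)_\e$ for all $\Gz\in V_\e$. Both operators are self-adjoint on $L^2(\O)^3$, and $\|\Ls\Gf\|_{H^2}\le C\|\Gf\|$. Testing the equation of $\Ls\Gf$ with $\widetilde\Gz$ and using \eqref{hole}, we obtain
\begin{equation}\label{cons}
|\Bc_\e(\Ls\Gf,\Gz)-(\Gf,\Gz)_\e|\le C\delta_\e\|\Gf\|\,\|\Gz\|_{1,\e}\qquad(\Gz\in V_\e).
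\end{equation}

\begin{lemma}\label{LemRes}
In the operator norm of $L^2(\O)^3$, $\ \Ls_\e=\Ls-\nu\rho_\e\,\Ls M\Ls+o(\rho_\e)$.
\end{lemma}

\begin{proof}
By self-adjointness it suffices to expand the quadratic forms, uniformly for $\|\Gf\|\le1$. Let $\GU=\Ls\Gf$. We use the following truncation. If $\Gz\in H^1$ is solenoidal in an annulus $B_{2r}\setminus B_r$ and has zero flux, a cutoff and a Bogovski\u{\i} correction \cite[Section~III.3]{Ga} give a solenoidal $\Gz'$, equal to $\Gz$ on $\partial B_r$ and to $0$ on $\partial B_{2r}$, with
\begin{equation}\label{trunc}
\int_{B_{2r}\setminus B_r}|\nabla\Gz'|^2\le C\int_{B_{2r}\setminus B_r}\big(|\nabla\Gz|^2+r^{-2}|\Gz|^2\big).
\end{equation}
We extend $\Gz'$ by $\Gz$ inside the annulus and by $0$ outside.

\textbf{Step 1: Reduction to a distance.}
Let $\GU_\kappa$ be the mean of $\GU$ on $B_{2R_0a_\e}(x_\kappa)$. Let $\widehat\GU=\GU-\sum_\kappa(\GU-\GU_\kappa)'$, with truncation around $x_\kappa$ at $r=R_0a_\e$. Then $\widehat\GU\in V$, and $\widehat\GU=\GU_\kappa$ on $B_{R_0a_\e}(x_\kappa)$. Poincar\'e's inequality and \eqref{hole} give $\|\nabla(\widehat\GU-\GU)\|\le C\delta_\e$. By \eqref{cons},
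\[
(\Ls\Gf-\Ls_\e\Gf,\Gf)=\Bc(\GU,\GU)+\min_{\GZ\in V_\e}\big[\Bc_\e(\GZ,\GZ)-2(\Gf,\GZ)_\e\big]=q_\e+O(\delta_\e),
\]
where $q_\e=\min_{\GZ\in V_\e}\Bc_\e(\GZ-\widehat\GU,\GZ-\widehat\GU)$. Here we used that both minimizers are bounded in $V_\e$. Since $\GU$ is bounded in $C^{0,1/2}(\overline\O)$, we have $\e^3\sum_\kappa M\GU_\kappa\cdot\GU_\kappa=(M\GU,\GU)+O(\e^{1/2})$. It remains to prove that
\begin{equation}\label{qeps}
q_\e=\nu a_\e\sum_\kappa M\GU_\kappa\cdot\GU_\kappa+o(\rho_\e).
\end{equation}

\textbf{Step 2: The upper bound.}
Fix $\eta>0$ and take $\Gw_\xi$ from \eqref{nearmin}. For small $\e$, the terms of the sum in
\[
\GZ=\widehat\GU+\sum_\kappa\Big(\Gw_{\GU_\kappa}\Big(\frac{x-x_\kappa}{a_\e}\Big)-\GU_\kappa\Big)
\]
are supported in their own cells, and $\GZ\in V_\e$. Thus $q_\e\le\nu a_\e\sum_\kappa M\GU_\kappa\cdot\GU_\kappa+C\eta\rho_\e$. In particular $q_\e\le C\rho_\e$.

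\textbf{Step 3: The lower bound.}
Let $\GZ$ attain $q_\e$. By \ref{K1}, $\Gz=\GZ-\widehat\GU$ has an extension with $\|\Gz\|^2_{H^1(\O)}\le C\rho_\e$. Fix $c>0$ such that $B_{c\e}(x_\kappa)$ lies in its cell. Hardy's and Poincar\'e's inequalities, applied to $\Gz$ minus its mean on this ball, give for $r\le c\e$
\[
\sum_\kappa\int_{B_r(x_\kappa)}\frac{|\Gz|^2}{|x-x_\kappa|^2}\le C\|\nabla\Gz\|^2+C\frac r{\e^3}\|\Gz\|^2 .
\]
Fix $n\in\mathbb N$ and let $\e$ be so small that $2^n\rho_\e\le1$. Then, for at least one of the radii $r=2^iR_0a_\e$ with $0\le i<n$, the sum over $\kappa$ of the right-hand sides of \eqref{trunc} is at most $C\rho_\e/n$. The flux of $\Gz$ vanishes, because $\GZ$ is tangent to the obstacle and $\widehat\GU\in V$. Let $\Gz'_\kappa$ be the truncation around $x_\kappa$ at this radius. Near the obstacle $\GU_\kappa+\Gz_\kappa'=\GZ$, so $\GU_\kappa+\Gz'_\kappa(x_\kappa+a_\e\,\cdot)$ belongs to $\mathcal W_{\GU_\kappa}$. Hence
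\[
\nu a_\e\sum_\kappa M\GU_\kappa\cdot\GU_\kappa\le q_\e+C\rho_\e/n .
\]
Since $\eta$ and $n$ are arbitrary, \eqref{qeps} follows.
\end{proof}

\section{Comparison of the state systems}\label{Scomp}

To a control $\vt$ of the homogenized problem we associate the force
\[
\Theta_\e(\vt)=\vt+\nu\rho_\e M\Gu_{\vt}+\Rey_\e(\Gu_{\vt}\cdot\nabla)\Gu_{\vt},
\]
which compensates for drag and inertia. The error in the next statement contains no term of order $\Rey_\e$, and this is what Theorem~\ref{ThSel}(iii) requires.

\begin{proposition}\label{PropComp}
Let $R>0$. Uniformly over $\|\vt\|\le R$ and over all weak solutions of \eqref{NSCH} with control $\Theta_\e(\vt)|_{S\times\O_p^\e}$,
\[
\|\overline{\Gu^\e}-\Gu_{\vt}\|_{L^2(\O_T)}+\|\phi^\e-\phi_{\vt}\|_{L^2H^1(\O_p^\e)}=o(\rho_\e).
\]
\end{proposition}

\begin{proof}
Write $(\GU,\Phi,\Upsilon)=(\Gu_{\vt},\phi_{\vt},\mu_{\vt})$. Set $\Ge=\overline{\Gu^\e}-\GU$ on $\O$, and $d=\phi^\e-\Phi$, $m=\mu^\e-\Upsilon$ on $\O_p^\e$. Define $\Gz\in V_\e$ and $\psi\in H^1(\O_p^\e)$ by
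\[
\overline\Gz=\Ls_\e\Ge,\qquad(\nabla\psi,\nabla\varphi)_\e+(\psi,\varphi)_\e=(d,\varphi)_\e\quad\text{for all }\varphi\in H^1(\O_p^\e).
\]
Both are absolutely continuous in time with values in these spaces. Put
\[
X^2=\|\Ge\|^2+\|d\|_{1,\e}^2,\qquad Y^2=\Bc_\e(\Gz,\Gz)+\|\psi\|_{1,\e}^2,\qquad\Es=\|X\|_{L^2(S)}+\sup_SY,
\]
\[
b=1+\|\GU\|_{H^2}+\|\Phi\|_{H^3}+\|\Upsilon\|_{H^2}+\|\Gu^\e\|_{1,\e}+\|\mu^\e\|_{1,\e}.
\]
By \ref{K2} and Lemma~\ref{LemReg}, $\Es+\|b\|_{L^2(S)}\le C$. We show that $\Es=o(\rho_\e)$.

\textbf{Step 1: The momentum equation.}
The field $\Gk=\vt-\lambda\Phi\nabla\Upsilon-\partial_t\GU$ is bounded in $L^2(\O_T)^3$, and $\GU=\Ls\Gk$. By Lemma~\ref{LemRes},
\[
\Ls_\e(\Gk+\nu\rho_\e M\GU)=\GU+\Gr,\qquad\|\Gr\|_{L^2(\O_T)}=o(\rho_\e).
\]
Since $\Ls_\e$ is self-adjoint, $(\partial_t\GU,\Gz)_\e=(\vt+\nu\rho_\e M\GU-\lambda\Phi\nabla\Upsilon,\Gz)_\e-(\GU+\Gr,\Ge)$. We subtract this from \eqref{w1} and use $\Bc_\e(\Gu^\e,\Gz)=(\overline{\Gu^\e},\Ge)$. The result is
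\begin{equation}\label{mom}
\tfrac12\tfrac{\md}{\md t}\Bc_\e(\Gz,\Gz)+\|\Ge\|^2=(\Gr,\Ge)+\Rey_\e\,T_1-\lambda\,T_2,
\end{equation}
where, after integration by parts,
\begin{align*}
T_1&=(\overline{\Gu^\e}\otimes\overline{\Gu^\e}-\GU\otimes\GU,\nabla\widetilde\Gz)-\int_{\O_s^\e}(\GU\cdot\nabla)\GU\cdot\widetilde\Gz,\\
T_2&=(\phi^\e\nabla\mu^\e-\Phi\nabla\Upsilon,\Gz)_\e=(d\,\nabla\mu^\e,\Gz)_\e-(m,\Gz\cdot\nabla\Phi)_\e .
\end{align*}
By \eqref{hole} and $H^2\subset L^\infty$, we have $|T_1|\le Cb(X+\delta_\e)Y+C\|\Ge\|_{L^4}^2Y$.

\textbf{Step 2: The phase equation.}
Let $\mathbf g\in H^1(\O)^3$ be tangent to $\partial\O$. Then $\int_\O\div(\widetilde\varphi\,\mathbf g)=0$, so \eqref{hole} gives
\begin{equation}\label{green}
|(\mathbf g,\nabla\varphi)_\e+(\div\mathbf g,\varphi)_\e|\le C\delta_\e\|\mathbf g\|_{H^1}\|\varphi\|_{1,\e}.
\end{equation}
We apply this to $\nabla\Upsilon$ and $\nabla\Phi$, and subtract the SCH equations from \eqref{w2} and \eqref{w3}:
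\begin{gather}
\langle\partial_td,\varphi\rangle+(\nabla m-d\,\Gu^\e,\nabla\varphi)_\e+(\Ge\cdot\nabla\Phi+G(\phi^\e)-G(\Phi),\varphi)_\e=O(\delta_\e b\|\varphi\|_{1,\e}),\label{d1}\\
(m,\varphi)_\e-(\nabla d,\nabla\varphi)_\e-(F'(\phi^\e)-F'(\Phi),\varphi)_\e=O(\delta_\e\|\varphi\|_{1,\e}).\label{d2}
\end{gather}
As $\phi^\e$ and $\Phi$ are bounded in $L^\infty L^6$, equation \eqref{d2} implies
\begin{equation}\label{mdual}
|(m,\varphi)_\e|\le C(X+\delta_\e)\|\varphi\|_{1,\e}.
\end{equation}
Together with $\|\Gz\cdot\nabla\Phi\|_{1,\e}\le C\|\Phi\|_{H^3}\|\Gz\|_{1,\e}$, this gives $|T_2|\le Cb(X+\delta_\e)Y$.

Take $\varphi=d$ in \eqref{d2}. Since $F''\ge-1$ and $\|d\|_\e^2\le\|d\|_{1,\e}\|\psi\|_{1,\e}$, we find
\[
(\nabla m,\nabla\psi)_\e=(m,d)_\e-(m,\psi)_\e\ge\|d\|_{1,\e}^2-C\delta_\e X-C(X+\delta_\e)Y .
\]
Now take $\varphi=\psi$ in \eqref{d1}. The transport terms are at most $\|d\|_{L^6}\|\Gu^\e\|_{L^3}\|\nabla\psi\|_\e$ and $\|\Ge\|\|\nabla\Phi\|_{L^3}\|\psi\|_{L^6}$, and $G$ is Lipschitz. Adding \eqref{mom}, we obtain
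\[
\tfrac12\tfrac{\md}{\md t}Y^2+X^2\le Cb(X+\delta_\e)Y+C(\|\Gr\|+\delta_\e)X+C\Rey_\e\|\Ge\|_{L^4}^2Y .
\]
By \eqref{data}, $Y(0)=o(\rho_\e)$. The inequalities of Young and Gr\"onwall yield
\begin{equation}\label{E1}
\Es\le o(\rho_\e)+C\,\Rey_\e\|\Ge\|^2_{L^2L^4}.
\end{equation}

\textbf{Step 3: Comparison of the kinetic energies.}
The chain rule for convex functionals \cite[Lemme~3.3]{Br} applies in $H^1(\O_p^\e)'$ to $\int(\frac12|\nabla\phi|^2+\frac14\phi^4)$, whose derivative $\mu^\e+\phi^\e$ at $\phi^\e$ lies in $L^2H^1$. Hence $[\mathcal E^\e]_0^t=\int_0^t\langle\partial_t\phi^\e,\mu^\e\rangle$. With \eqref{w2}, inequality \eqref{w4} becomes
\[
\Big[\tfrac12\|\Gu^\e\|_\e^2\Big]_0^t+\int_0^t\Bc_\e(\Gu^\e,\Gu^\e)\le\int_0^t(\Theta_\e(\vt)-\lambda\phi^\e\nabla\mu^\e,\Gu^\e)_\e .
\]
From this we subtract the energy equality of $\GU$, and estimate the differences in turn. The initial energies differ by $o(\rho_\e)$.

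By Lemma~\ref{LemRes}, $(\Ls\Ge,\Ge)\le Y^2+C\rho_\e\|\Ge\|^2$. Therefore $|(\Ge,\GU)|=|\Bc(\Ls\Ge,\GU)|\le CY+C\rho_\e^{1/2}\|\Ge\|$, and
\[
\tfrac12\|\Gu^\e\|_\e^2-\tfrac12\|\GU\|^2=\tfrac12\|\Ge\|^2+(\Ge,\GU)\ge-C(Y+\rho_\e).
\]
By \eqref{cons} and $\Bc_\e(\GU,\GU)\le\Bc(\GU,\GU)=(\Gk,\GU)$,
\[
\Bc_\e(\Gu^\e,\Gu^\e)-\Bc(\GU,\GU)\ge\Bc_\e(\Ge,\Ge)+2(\Gk,\Ge)-C\delta_\e b\|\Gk\| .
\]
The force terms differ by $(\Theta_\e(\vt),\Ge)+\nu\rho_\e(M\GU,\GU)$, because $((\GU\cdot\nabla)\GU,\GU)=0$. Up to the factor $-\lambda$, the capillary terms differ by
\[
(\phi^\e\nabla\mu^\e,\Ge)_\e+(d\,\nabla\mu^\e,\GU)_\e+(\Phi\GU,\nabla m)_\e-\int_{\O_s^\e}\Phi\GU\cdot\nabla\Upsilon .
\]
The first of these is at most $Cb\|\Ge\|_{L^3}$ in modulus, and the other three are at most $Cb(X+\delta_\e)$. For the third we use \eqref{green} with $\mathbf g=\Phi\GU$, and then \eqref{mdual} with $\|\GU\cdot\nabla\Phi\|_{H^1}\le Cb$. Altogether,
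\begin{equation}\label{E2}
\int_S\Bc_\e(\Ge,\Ge)\le C\big(\Es+\rho_\e+\|\Ge\|_{L^2L^3}\big).
\end{equation}

\textbf{Step 4: Conclusion.}
Let $W=\|\Ge\|_{L^2L^6(\O)}$. On $\O_p^\e$ we have $\|\Ge\|_{L^6}^2\le C\Bc_\e(\Ge,\Ge)$ by \ref{K1}. On $\O_s^\e$ we have $\Ge=-\GU$ and $\|\GU\|^2_{L^6(\O_s^\e)}\le C\delta_\e b^2$. So \eqref{E2} and interpolation give $W^2\le C(\Es+\rho_\e)+C\Es^{1/2}W^{1/2}$. Since $\Es$ is bounded, $W\le C(\Es+\rho_\e)^{1/3}$. Consequently
\[
\|\Ge\|^2_{L^2L^4}\le\Es^{1/2}W^{3/2}\le C(\Es+\rho_\e).
\]
We insert this in \eqref{E1}. As $\Rey_\e\to0$, it follows that $\Es=o(\rho_\e)$.
\end{proof}

\section{Proofs of the results on the control problems}\label{Sctrl}

\subsection{The selection principle}

\begin{proof}[Proof of Theorem~\ref{ThSel}]
\textbf{Step 1: An effective cost.}
Choose $R$ such that all microscopic and homogenized optimal controls have norm at most $R-1$. For $\|\vt\|\le R$, set
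\[
\Js_\e(\vt)=J(\vt)+\tfrac\beta2\big(\|\Theta_\e(\vt)\|^2-\|\vt\|^2\big).
\]
Expanding the square gives, uniformly in $\vt$,
\begin{equation}\label{expand}
\Js_\e(\vt)=J(\vt)+\beta\Fc_\e(\vt)+\tfrac\beta2\Rey_\e^2\|(\Gu_{\vt}\cdot\nabla)\Gu_{\vt}\|_{L^2(\O_T)}^2+o(\rho_\e).
\end{equation}
By \eqref{hole} and Lemma~\ref{LemReg}, the part of the tracking terms of $J(\vt)$ that comes from $\O_s^\e$ is $c_\e+O(\delta_\e)$. By Proposition~\ref{PropComp}, every microscopic pair with control $\Theta_\e(\vt)|_{S\times\O_p^\e}$ therefore satisfies
\begin{equation}\label{costs}
J^\e+c_\e=\Js_\e(\vt)-\tfrac\beta2\|\Theta_\e(\vt)\|^2_{L^2(S\times\O_s^\e)}+o(\rho_\e).
\end{equation}

Let $\th^\e$ be a microscopic optimal control, extended by zero. By Lemma~\ref{LemReg}, the map $\vt\mapsto\th^\e+\vt-\Theta_\e(\vt)$ is weakly continuous on the ball $\{\|\vt\|\le R\}$, and for small $\e$ it maps this ball into itself. The Schauder--Tychonoff theorem gives $\vt^\e$ in the ball with $\Theta_\e(\vt^\e)=\th^\e$. Moreover, $\|\vt^\e-\th^\e\|\to0$. We apply \eqref{costs} to the optimal pair, whose control vanishes on the obstacles, and to arbitrary competitors. This gives
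\begin{equation}\label{key}
\m_\e+c_\e=\Js_\e(\vt^\e)+o(\rho_\e),\qquad\m_\e+c_\e\le\inf_{\|\vt\|\le R}\Js_\e(\vt)+o(\rho_\e).
\end{equation}

\textbf{Step 2: Proof of (i) and (ii).}
Taking $\vt\in\Opt$ in \eqref{key} and using \eqref{expand}, we obtain the upper bound in (i). Suppose that $\th^\e\to\th$ along a sequence. Then $\th\in\Opt$ and $\vt^\e\to\th$. Since $J(\vt^\e)\ge\m$ and $N,I$ are continuous,
\[
\m_\e+c_\e\ge\m+\beta\Fc_\e(\th)+o(\rho_\e+\Rey_\e).
\]
Comparing the two bounds proves (ii), and also (i) along this sequence. By \ref{K4}, every sequence has a subsequence of this kind, so (i) holds for the whole family.

\textbf{Step 3: Proof of (iii).}
Let $\vt^Q(t,x)=Q\vt(t,Q^\top x)$. By uniqueness, the SCH state transforms in the same way. So $J$, $I$ and the term with $\Rey_\e^2$ in \eqref{expand} are unchanged, while $N(\vt^Q)=QN(\vt)Q^\top$. By \eqref{key}, $\Js_\e(\vt^\e)\le\Js_\e((\vt^\e)^Q)+o(\rho_\e)$. The invariant terms cancel exactly. Dividing by $\beta\nu\rho_\e$ and letting $\e\to0$ gives (iii).
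\end{proof}

\subsection{Droplets as tracers}
For $\vt\in L^2(\O_1)^3$, define the linearized displacement
\[
\GX_{\vt}(s,x)=\int_0^s\Gv_{\vt}(s',x)\,\md s' .
\]
Since $H^2(\O)\subset C^{0,1/2}(\overline\O)$, the linear map $\vt\mapsto\GX_{\vt}$ is bounded into $C^{0,1/2}(\overline{\O_1})^3$. Its kernel is $\mathbb H^\perp$. Let $\Sigma_n=\{c\in[0,1]^n:\sum_ic_i=1\}$.

\begin{lemma}\label{LemDrop}
Let $z_j=(s_j,x_j)\in\O_1$, $1\le j\le k$, with the $x_j$ distinct. Let $\Psi_{ij}\in C_c(\R^3)$, $1\le i\le n$, and put
\[
\mathcal H_c(\vt)=\tfrac12\|\vt\|^2-\sum_{i,j}c_i\Psi_{ij}\big(\GX_{\vt}(z_j)\big),\qquad c\in\Sigma_n .
\]
For each $\eta\in(0,1)$ there are $\ell>0$ and a family of data at rest, with $\nu T=1$, in which only $\phi_d=\sum_ic_i\phi_{d,i}$ depends on $c$, such that for all $c\in\Sigma_n$ and all $\th\in\Opt$,
\[
\mathcal H_c(\th^\sharp)\le\inf\mathcal H_c+\eta,\qquad\|\Gu_{\th}^\sharp-\Gv_{\th^\sharp}\|_{\mathbb W}\le\eta .
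\]
If $\O$ is a ball centered at $x_1=0$, $n=k=1$ and $\Psi_{11}$ is radial, then the data are radial.
\end{lemma}

\begin{proof}
\textbf{Step 1: The data.}
Fix a radial mollifier $\varphi\in C_c^\infty(\R^3)$ such that $\psi_{ij}=\varphi*\Psi_{ij}$ satisfies $|\varphi*\psi_{ij}-\Psi_{ij}|\le\eta/(8k)$. Small parameters $\ell,\tau\in(0,1)$ and a large parameter $B$ are chosen below. Set
\[
T=\ell^5,\qquad\nu=\frac1T,\qquad\beta=\frac{BT^3}{\ell^2},\qquad\phi_0(x)=\tau\sum_j\varphi\Big(\frac{x-x_j}\ell\Big).
\]
Define
\[
P_{ij}(\phi;s)=\frac1{\tau\ell^3}\int_\O\phi(Ts,x)\,\psi_{ij}\Big(\frac{x-x_j}\ell\Big)\md x,\qquad P_i(\phi)=\sum_j\frac1\ell\int_{s_j}^{s_j+\ell}P_{ij}(\phi;s)\,\md s .
\]
Then $P_i(\phi)=\int_{\O_T}\phi\,\omega_i$ for a bounded function $\omega_i$, and we take $\phi_{d,i}=B(1-\Delta_N)^{-1}\omega_i$. These data are radial in the case stated. The functional $\widehat J_c=B^{-1}(J-\frac12\|\phi_d\|^2_{L^2H^1})$ has the same minimizers as $J$, and
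\begin{equation}\label{Jhat}
\widehat J_c(\th)=\tfrac12\|\th^\sharp\|^2-\sum_ic_iP_i(\phi_{\th})+\frac1{2B}\big(\|\Gu_{\th}\|^2_{L^2(\O_T)}+\|\phi_{\th}\|^2_{L^2H^1}\big).
\end{equation}
By \eqref{L2}, $\|\phi_{\th}(t)\|\le C\tau\ell^{3/2}$ for every control. Hence $|P_i(\phi_{\th})|\le C_0$, with $C_0$ independent of $\th$, $\ell$, $\tau$ and $B$. We enlarge $C_0$ so that it also bounds the sum in $\mathcal H_c$, and put $R^2=4C_0+2$.

\textbf{Step 2: The capillary force.}
Fix $\ell$ and let $\|\th^\sharp\|\le R$. Lemma~\ref{LemReg} bounds $\phi_{\th}$ in $L^\infty H^2$ and $\nabla\mu_{\th}$ in $L^2(\O_T)$, uniformly in $\tau$. Interpolating with \eqref{L2}, we see that $\phi_{\th}\to0$ in $L^\infty(\O_T)$ as $\tau\to0$, uniformly in $\th$. The field $\Gu_{\th}^\sharp-\Gv_{\th^\sharp}$ solves the Stokes problem on $\O_1$ with force $-\lambda(\phi_{\th}\nabla\mu_{\th})^\sharp$, rescaled like a control. So we can fix $\tau=\tau(\ell)$ such that
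\begin{equation}\label{small}
|\phi_{\th}|\le1,\qquad\|\Gu^\sharp_{\th}-\Gv_{\th^\sharp}\|_{\mathbb W}\le\ell\qquad\text{whenever }\|\th^\sharp\|\le R .
\end{equation}
In particular, $\|\Gu_{\th}^\sharp\|_{\mathbb W}\le C$ independently of $\ell$.

\textbf{Step 3: Transport of the droplets.}
Let $\|\th^\sharp\|\le R$, and fix $i$, $j$ and $s\in(s_j,s_j+\ell)$. Put $\mathbf Y(\sigma)=\int_0^\sigma\Gu_{\th}^\sharp(s',x_j)\,\md s'$ and
\[
h(\sigma)=\frac1{\tau\ell^3}\int_\O\phi_{\th}(T\sigma,x)\,\psi_{ij}\Big(\frac{x-x_j}\ell+\mathbf Y(s)-\mathbf Y(\sigma)\Big)\md x .
\]
The test function is supported within distance $C\ell$ of $x_j$. We have $h(s)=P_{ij}(\phi_{\th};s)$ and, for small $\ell$, $h(0)=(\varphi*\psi_{ij})(\mathbf Y(s))$. The phase equation gives
\[
h'=\frac1{\tau\ell^3}\int_\O\Big[\phi_{\th}\big(\Gu_{\th}^\sharp(\sigma,x)-\Gu_{\th}^\sharp(\sigma,x_j)\big)\cdot\nabla\psi_{ij}-\frac T{\ell^4}\phi_{\th}\Delta^2\psi_{ij}+\frac T{\ell^2}F'(\phi_{\th})\Delta\psi_{ij}-TG(\phi_{\th})\psi_{ij}\Big],
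\]
where $\psi_{ij}$ and its derivatives have the same argument as in $h$. By \eqref{small}, $|F'(\phi_{\th})|+|G(\phi_{\th})|\le C|\phi_{\th}|$. The Cauchy--Schwarz inequality then gives $|h'(\sigma)|\le C\ell^{1/2}\|\Gu_{\th}^\sharp(\sigma)\|_{H^2}+C\ell$. Also $|\mathbf Y(s)-\GX_{\th^\sharp}(z_j)|\le C\ell^{1/2}$. Therefore
\[
\Big|P_i(\phi_{\th})-\sum_j\Psi_{ij}\big(\GX_{\th^\sharp}(z_j)\big)\Big|\le\frac\eta8+C\ell^{1/2}.
\]

\textbf{Step 4: Conclusion.}
Fix $\ell\le\eta$ so small that the last bound is at most $\eta/4$. Then fix $B$ so large that the last term of \eqref{Jhat} is at most $\eta/4$ for $\|\th^\sharp\|\le R$. On this ball, $|\widehat J_c(\th)-\mathcal H_c(\th^\sharp)|\le\eta/2$. Outside it, both functionals exceed their values at $0$. The lemma follows.
\end{proof}

\subsection{The ball}

\begin{proof}[Proof of Theorem~\ref{ThBall}]
\textbf{Step 1: Location of the optimal controls.}
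The map $\Pi\vt=\GX_{\vt}(\frac12,0)$ is bounded, linear, nonzero and $O(3)$-equivariant. Hence $\Pi\Pi^*=b\,\Id$ with $b>0$. The fields $\Gk_\xi=b^{-1}\Pi^*\xi$ belong to $\mathbb H$, and
\[
\|\vt\|^2=b^{-1}|\Pi\vt|^2+\|\vt-\Gk_{\Pi\vt}\|^2 .
\]
Choose a radial $\Psi\in C_c(\R^3)$ such that $|\xi|^2/(2b)-\Psi(\xi)$ is minimal exactly on the unit sphere. Apply Lemma~\ref{LemDrop} to $\frac12\|\vt\|^2-\Psi(\Pi\vt)$. For every $\th\in\Opt$, the pair $(\th^\sharp,\Gu_{\th}^\sharp)$ is then close in $L^2$ to $(\Gk_\xi,\Gv_{\Gk_\xi})$ for some unit vector $\xi$. The distance tends to $0$ with $\eta$, uniformly in $\th$.

\textbf{Step 2: The axis.}
Extended by zero, $\Gk_\xi(s)$ and $\Gv_{\Gk_\xi}(s)$ are solenoidal in $\R^3$, and they are linear and equivariant in $\xi$. Each of their Fourier transforms is therefore a radial function, independent of $\xi$, times $\xi-(\xi\cdot\omega)\omega$, where $\omega$ is the direction of the frequency. For $|\xi|=1$, the mean over $\omega\in\mathbb S^2$ of the tensor square of this vector is $\frac1{15}(\Id+7\,\xi\otimes\xi)$. By Plancherel's theorem,
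\[
\int_{\O_1}\Gk_\xi\otimes\Gv_{\Gk_\xi}=c_*(\Id+7\,\xi\otimes\xi).
\]
Taking the trace and using the energy equality, we get $10c_*=\frac12\|\Gv_{\Gk_\xi}(1)\|^2+\int_{\O_1}|\nabla\Gv_{\Gk_\xi}|^2>0$. The matrix $N(\th)$ is a positive multiple of the symmetric part of $\int_{\O_1}\th^\sharp\otimes\Gu^\sharp_{\th}$. Hence, for small $\eta$, its largest eigenvalue is simple for all $\th\in\Opt$. Since $\Opt$ is invariant under $O(3)$, every line is an axis. This proves (i).

\textbf{Step 3: Limit controls.}
Let $\th$ be a limit control. By Theorem~\ref{ThSel}(iii), the function $Q\mapsto M:QN(\th)Q^\top$ on $O(3)$ is minimal at $\Id$. Its derivative vanishes there, which means that $M$ and $N(\th)$ commute. In a common orthonormal eigenbasis, let their eigenvalues be $m_j$ and $n_j$, with $n_1>n_2,n_3$. Exchanging the first and the $j$th basis vectors gives $(m_1-m_j)(n_1-n_j)\le0$. Thus $m_1\le m_j$, which is (ii).
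\end{proof}

\subsection{General domains}

\begin{proof}[Proof of Theorem~\ref{ThUniv}]
\textbf{Step 1: A rigid finite set.}
Choose $\vt_1,\dots,\vt_n\in\mathbb H$ forming a set at Hausdorff distance less than $\eta/2$ from $\mathcal C$. Using finite sums of Stokes eigenfunctions with smooth coefficients, we may assume that $\GX_i=\GX_{\vt_i}$ is smooth in $\O_1$.

Let $\zeta\in C^\infty(\R^3)$ be positive in $\O$ and zero elsewhere. Consider the finite-dimensional space of the fields $\curl(\zeta\mathbf p)$ with $\mathbf p$ affine. It lies in $V\cap H^2$. Its values span $\R^3$ at each $x\in\O$, as the choice $\mathbf p=\xi\times(\cdot-x)$ shows. Adding $s^2\mathbf b_i(x)$ to $\GX_i$, with $\mathbf b_i$ small in this space, amounts to a small change of $\vt_i$ in $\mathbb H$. By the parametric transversality theorem \cite[Ch.~2]{GP}, for almost every $(\mathbf b_1,\dots,\mathbf b_n)$ the origin is a regular value of all differences $\GX_i-\GX_l$, $i\ne l$, in $\O_1$. We make such a change, keeping the Hausdorff distance below $\eta/2$.

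The zero sets of the differences are now closed one-dimensional submanifolds of the four-dimensional domain $\O_1$. So the open set $\O_1'$ on which $\GX_1,\dots,\GX_n$ are distinct is connected and dense. Suppose that $\GX_{\vt}(z)\in\{\GX_1(z),\dots,\GX_n(z)\}$ for a dense set of points $z$, and hence for all $z$. The sets $\{\GX_{\vt}=\GX_i\}$ are relatively closed and partition $\O_1'$. Therefore
\begin{equation}\label{rigid}
\GX_{\vt}=\GX_i\quad\text{and}\quad\vt-\vt_i\in\mathbb H^\perp\qquad\text{for some }i .
\end{equation}

\textbf{Step 2: A functional with $n$ wells.}
Take a dense sequence $z_j=(s_j,x_j)$ in $\O_1'$ with distinct $x_j$, and functions $\chi_i\in C_c(\R^3)$ with $\chi_i(\GX_l(z_1))=\delta_{il}$. For $c\in\Sigma_n$, put
\[
\mathcal H_c^k(\vt)=\tfrac12\|\vt\|^2+k\sum_{j\le k}\min\big\{1,\min_i|\GX_{\vt}(z_j)-\GX_i(z_j)|\big\}-\sum_i\big(c_i+\tfrac12\|\vt_i\|^2\big)\chi_i\big(\GX_{\vt}(z_1)\big).
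\]
Since $\sum_ic_i=1$, this has the form required in Lemma~\ref{LemDrop}, up to an additive constant. Moreover, $\mathcal H^k_c(\vt_i)=-c_i$. We claim that, for large $k$ and all $c\in\Sigma_n$,
\begin{equation}\label{wells}
\mathcal H_c^k(\vt)\le-\max_lc_l+\frac1k\quad\Longrightarrow\quad\|\vt-\vt_i\|\le\frac\eta2\ \text{ for some $i$ with }c_i>0 .
\end{equation}
Otherwise there are counterexamples $(c^k,\vt^k)$ along a sequence $k\to\infty$. The first two terms of $\mathcal H^k_{c^k}(\vt^k)$ are bounded. We may thus assume that $c^k\to c$ and $\vt^k\rightharpoonup\vt$, and $\vt$ satisfies \eqref{rigid}. Then
\[
\|\vt_i\|^2\le\|\vt\|^2\le\limsup_k\|\vt^k\|^2\le\|\vt_i\|^2+2\big(c_i-\max_lc_l\big).
\]
Hence $c_i=\max_lc_l>0$ and $\vt^k\to\vt_i$ strongly, a contradiction.

\textbf{Step 3: Balancing the wells.}
Fix $k>\max\{1,1/\eta\}$ for which \eqref{wells} holds, and apply Lemma~\ref{LemDrop} with tolerance $1/k$. Let $K_i$ be the set of $c\in\Sigma_n$ for which some optimal control satisfies $\|\th^\sharp-\vt_i\|\le\eta/2$. This set is closed. Indeed, the ball is weakly compact, $\widehat J_c$ is weakly lower semicontinuous, and by \eqref{Jhat} it is Lipschitz in $c$, uniformly in $\th$.

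By \eqref{wells}, every $c$ belongs to some $K_i$ with $c_i>0$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this covering property have a common point. For such a point $c$, each $\vt_i$ is within $\eta/2$ of a rescaled optimal control. Conversely, by \eqref{wells}, each rescaled optimal control is within $\eta/2$ of some $\vt_i$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThRead}]
The map
\[
\Lambda(\vt,\Gv)=\Big(\frac12\int_{\O_1}(\vt\otimes\Gv+\Gv\otimes\vt),\ \int_{\O_1}\vt\cdot(\Gv\cdot\nabla)\Gv\Big)\in\mathrm{Sym}_3\times\R
\]
is uniformly continuous on bounded subsets of $L^2(\O_1)^3\times\mathbb W$. When $\nu T=1$, a change of variables gives
\begin{equation}\label{scaleF}
\Fc_\e(\th)=\frac{\ell^2}{T^3}\,(\rho_\e M,\ell\,\Rey_\e)\cdot\Lambda(\th^\sharp,\Gu_{\th}^\sharp).
\end{equation}

\textbf{Step 1: Seven test flows.}
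A solenoidal $\Gv\in C_c^\infty(\O_1)^3$ equals $\Gv_{\vt}$ for $\vt=\partial_s\Gv-\Delta\Gv\in\mathbb H$. We write $\Lambda[\Gv]$ for $\Lambda(\vt,\Gv)$. Consider a nonzero swirl
\[
\Gv=g(s)\,\mathbf a(x),\qquad\mathbf a(x)=f(|x-x_0|)\,\xi\times(x-x_0),\qquad|\xi|=1 .
\]
Here $\vt$ is parallel to $\xi\times(x-x_0)$, and $(\Gv\cdot\nabla)\Gv$ is orthogonal to this vector. By axial symmetry, $\Lambda[\Gv]=(c\,(\Id-\xi\otimes\xi),0)$ with $2c=\int_{\O_1}|\nabla\Gv|^2>0$. These matrices span $\mathrm{Sym}_3$. So there are swirls $\Gv_1,\dots,\Gv_6$ with $\Lambda[\Gv_l]=(N_l,0)$, where the $N_l$ form a basis.

The field $(\mathbf a\cdot\nabla)\mathbf a=f^2\,\xi\times(\xi\times(x-x_0))$ has nonzero curl. Hence $((\mathbf a\cdot\nabla)\mathbf a,\mathbf b)\ne0$ for some $\mathbf b\in C^\infty_{c,\div}$ supported near the support of $\mathbf a$. For $\Gv=g_1(s)\mathbf a+t\,g_2(s)\mathbf b$, the integral $\int_{\O_1}\partial_s\Gv\cdot(\Gv\cdot\nabla)\Gv$ is a polynomial in $t$ with linear coefficient
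\[
\tfrac32\,((\mathbf a\cdot\nabla)\mathbf a,\mathbf b)\int_0^1g_1^2g_2' .
\]
It is therefore nonzero for suitable $g_1,g_2\in C_c^\infty(0,1)$ and $t$. The substitution $s\mapsto1-s$ changes its sign and preserves $\int_{\O_1}\Delta\Gv\cdot(\Gv\cdot\nabla)\Gv$. One of the two flows, call it $\Gv_0$, thus has $\Lambda[\Gv_0]=(N_0,I_0)$ with $I_0\ne0$. We place the seven flows in disjoint balls.

\textbf{Step 2: A sphere of values.}
For $t\in\R$ and $t_l>0$,
\[
\Lambda\Big[t\Gv_0+\sum_{l=1}^6\sqrt{t_l}\,\Gv_l\Big]=\Big(t^2N_0+\sum_{l=1}^6t_lN_l,\ t^3I_0\Big).
\]
Let $p_0=(L\sum_{l\ge1}N_l,0)$ with $L$ large. For each unit vector $\omega\in\mathrm{Sym}_3\times\R$, the right-hand side equals $p_0-\omega$ for exactly one choice of $t$ and $t_l>0$, and this choice is continuous in $\omega$. The corresponding forces form a compact set $\mathcal C\subset\mathbb H$. Apply Theorem~\ref{ThUniv} to $\mathcal C$ and put
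\[
\Dc(\th)=p_0-\Lambda(\th^\sharp,\Gu_{\th}^\sharp).
\]
This is an affine function of $(N(\th),I(\th))$, so it is continuous. If the tolerance in Theorem~\ref{ThUniv} is small enough, the Hausdorff distance between $\Dc(\Opt)$ and the unit sphere is at most $\eta'=\eta^2/5$. This gives (i).

\textbf{Step 3: Selection.}
Let $\omega_\e$ be the unit vector in (ii), and let $\th$ be a limit control. By Theorem~\ref{ThSel}(ii) and \eqref{scaleF},
\[
\omega_\e\cdot\Dc(\th)\ge\max_{\Opt}\,\omega_\e\cdot\Dc-o(1)\ge1-\eta'-o(1).
\]
Since $|\Dc(\th)|\le1+\eta'$, we obtain $|\Dc(\th)-\omega_\e|^2\le5\eta'+o(1)$, which is (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Take $\eta=1/4$ in Theorem~\ref{ThRead}. The vectors $\omega_\e$ have a positive last component, so their distance from $(0,-1)$ is at least $\sqrt2$. An optimal control with $|\Dc(\th)-(0,-1)|\le1/4$ is thus never a limit control, which is (a).

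If $\Rey_\e=o(\rho_\e)$, then $\omega_\e\to(M/|M|,0)$. By Lemma~\ref{LemM}, these vectors are more than $1$ apart for a thin lens with axis $e_3$ and the same lens with axis $e_1$. This gives (b). In (c), $\omega_\e$ tends to $(M/|M|,0)$ in the first case and to $(0,1)$ in the second, and these vectors are $\sqrt2$ apart.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Al1} G. Allaire, Homogenization of the Navier--Stokes equations in open sets perforated with tiny holes, I and II, \emph{Arch. Rational Mech. Anal.} 113 (1991), 209--259 and 261--298.
\bibitem{Al2} G. Allaire, Homogenization of the Navier--Stokes equations with a slip boundary condition, \emph{Comm. Pure Appl. Math.} 44 (1991), 605--641.
\bibitem{Am} S. Amstutz, The topological asymptotic for the Navier--Stokes equations, \emph{ESAIM Control Optim. Calc. Var.} 11 (2005), 401--425.
\bibitem{AnB} N. Ansini and A. Braides, Asymptotic analysis of periodically-perforated nonlinear media, \emph{J. Math. Pures Appl.} 81 (2002), 439--451.
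\bibitem{AB} G. Anzellotti and S. Baldo, Asymptotic development by $\Gamma$-convergence, \emph{Appl. Math. Optim.} 27 (1993), 105--123.
\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{CDM} A. Chakrabortty, H. Dutta and H. S. Mahato, Homogenization of an optimal control problem for a Navier--Stokes--Cahn--Hilliard system in a 3D perforated domain, arXiv:2610.15584 (2026).
\bibitem{CH} C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, \emph{Math. Control Relat. Fields} 12 (2022), 421--431.
\bibitem{Da} J. M. Danskin, The theory of max-min, with applications, \emph{SIAM J. Appl. Math.} 14 (1966), 641--664.
\bibitem{Ga} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
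\bibitem{GMT} A. Giorgini, A. Miranville and R. Temam, Uniqueness and regularity for the Navier--Stokes--Cahn--Hilliard system, \emph{SIAM J. Math. Anal.} 51 (2019), 2535--2574.
\bibitem{GS} Ph. Guillaume and K. Sid Idris, Topological sensitivity and shape optimization for the Stokes equations, \emph{SIAM J. Control Optim.} 43 (2004), 1--31.
\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.
\bibitem{JLP} W. Jing, Y. Lu and C. Prange, Unified quantitative analysis of the Stokes equations in dilute perforated domains via layer potentials, arXiv:2409.16960 (2024).
\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.} 14 (1929), 132--137.
\bibitem{LPW} Y. Lu, J. Pan and L. Wang, Homogenization of the Navier--Stokes--Cahn--Hilliard system in the small-hole regime, arXiv:2607.12734 (2026).
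\bibitem{PW} J. Pan and L. Wang, Critical homogenization of the Navier--Stokes--Cahn--Hilliard system in perforated domains, arXiv:2609.25119 (2026).
\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, \emph{J. Eur. Math. Soc.} 25 (2023), 2127--2162.
\bibitem{Th} V. Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.
\end{thebibliography}}

\end{document}
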